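# A Simpler Proof of Rule-Based Set Determination with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When latent variables are present, observational data often determine only a set of possible causal effects. Wang, Tao and Zhou (2024) introduced two orientation rules and used them to find this set without enumerating block sets. We give simpler proofs of their theorems. Soundness of their algorithm follows from an ordering of the vertices, and completeness from a single shortest path. Neither proof uses the block-set theorems on which the original argument rests. One test in the printed algorithm must be corrected for completeness to hold, as we show by an example. The ordering argument also gives an equivalent procedure that uses no orientation rule.

## 1. Introduction

Observational data identify a causal graph only up to Markov equivalence. With latent confounders, the candidates are *maximal ancestral graphs* (MAGs; Richardson & Spirtes, 2002), and their common marks form a *partial ancestral graph* (PAG; Zhang, 2008). *Background knowledge* (BK) can fix further marks. Complete rules for incorporating it are known without latent variables (Meek, 1995) and for local BK (Wang et al., 2023b), whereas the general problem is NP-hard (Wang & Zhou, 2026).

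A related task is *set determination*: finding the effects of $X$ on $Y$ that covariate adjustment yields across the equivalence class. Wang et al. (2023a) test each candidate adjustment set by searching through exponentially many *block sets*. Wang, Tao and Zhou (2024), henceforth WTZ, remove this search. They state three theorems. Their rules $\mathcal R_{12}$ and $\mathcal R_{13}$ are sound (Thm. 1), and a test driven by $\mathcal R_{12}$ is sound (Thm. 2) and complete (Thm. 3). The rule $\mathcal R_{13}$ was found independently by Venkateswaran & Perković (2024).

The difficulty lies in Thms. 2 and 3. Their proofs in WTZ invoke the two block-set theorems of Wang et al. (2023a), quoted there as Props. 2 and 7, the first of which rests on a five-step construction of a MAG. Thm. 3 also takes a long case analysis that compares paths to the different vertices of an unbridged path.

In this paper, we prove all three theorems, under the same numbers and without the block-set theorems. There are two simplifications. Firstly, the five-step construction becomes one instruction: order the vertices and orient every circle along the order. The order comes from Dirac's lemma on chordal graphs. Secondly, the case analysis becomes one observation: a shortest path to an unbridged path can be redirected to any of its vertices by changing only the last edge.

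Thm. 3 is false if Line 4 of WTZ's algorithm is read literally, so we prove it with that line corrected (Remark 2). Our comparisons refer to the arXiv text of WTZ; we have not consulted the later journal treatment (Wang et al., 2025). Appendix A lists the results we cite, and Appendix C contains the proofs.

## 2. Preliminary

We assume no selection bias. In a *partial mixed graph* (PMG), each mark is an arrowhead, a tail or a circle, and $*$ stands for any mark. Every PMG here is obtained from a PAG by orienting circles. A MAG is *consistent* with a PMG if it belongs to the class of the PAG and has all non-circle marks of the PMG. We write $H[\mathbf K]$ and $H[-\mathbf K]$ for the subgraphs induced by $\mathbf K$ and by its complement.

A path or walk is *uncovered* if vertices two steps apart are distinct and non-adjacent. A path is *minimal* if it has no chord, a *circle path* if all its edges are *circle edges* $\circ\!\!-\!\!\circ$, and a *collider path* if all its non-endpoints are colliders. It is *possible directed* (p.d.) if no edge has an arrowhead at its first end or a tail at its second. The sets PossAn and PossDe are defined from p.d. paths as Anc and De are from directed paths. All four relations are reflexive.

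Fix all marks at $X$ in a way that occurs in the class. The *maximal local MAG* $\mathbb M$ is the PMG showing exactly the marks shared by all MAGs of the class that have these marks at $X$. Thus $\mathbb M$ has no circle at $X$, and each of its circles is a tail in one consistent MAG and an arrowhead in another.

Write $U\rightsquigarrow V$ if $U$ and $V$ are joined in $\mathbb M$ by an edge with no arrowhead at $U$. Equivalently, $U\to V$ in some consistent MAG. The p.d. paths of $\mathbb M$ are the paths that follow $\rightsquigarrow$.

As in WTZ (Prop. 5), adjustment is considered when $X$ is an ancestor of $Y$. By Lemma 2(c) below, this holds in a consistent MAG exactly when it holds in $\mathbb M$. An *adjustment set in a MAG* $\mathcal M$ is a set of observed vertices that is an adjustment set for $(X,Y)$ in some DAG represented by $\mathcal M$. We write $\text{D-SEP}(\mathcal M)$ for the set of $V\ne X$ joined to $X$ by a collider path that is into $X$ and lies within $\mathrm{Anc}(Y,\mathcal M)$. This is the usual D-SEP set of $(X,Y)$ after the edges out of $X$ are deleted.

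## 3. Rules and Orders

We first recall the rules of WTZ.

**Definition 1** (Unbridged path). Let $\mathbf V'$ be a set of vertices of a PMG $H$. Let $\mathcal F_K$ consist of the vertices of $\mathbf V'$ joined to $K$ by an edge with no tail at $K$. An uncovered circle path $\langle K_1,\dots,K_m\rangle$ in $H[-\mathbf V']$, $m\ge2$, is *unbridged relative to* $\mathbf V'$ if there are $C\in\mathcal F_{K_1}\setminus\mathcal F_{K_2}$ and $C'\in\mathcal F_{K_m}\setminus\mathcal F_{K_{m-1}}$. We call $C,C'$ its *witnesses*.

Let $\mathbf S_A=\{A\}\cup\{V\mid V*\!\!\to A\text{ in }H\}$. An edge $A\circ\!\!-\!\!*B$ is oriented as $A\leftarrow\!\!*B$ in either of the following cases.

- $\mathcal R_{12}$: There is an unbridged path $\langle K_1,\dots,K_m\rangle$ relative to $\mathbf S_A$, and for every $i$ there is an uncovered p.d. path $\langle A,B,\dots,K_i\rangle$ with $B\neq K_i$.
- $\mathcal R_{13}$: There is an uncovered p.d. path $\langle A,B,\dots,K\rangle$ with $K\in\mathrm{Anc}(\mathbf S_A,H)$.

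**Theorem 1.** *Both rules are sound: the arrowhead they add is present in every MAG consistent with $H$.*

Next we present our tool for constructing consistent MAGs.

**Definition 2** (Admissible order). A vertex $U\in\mathbf R$ is a *potential sink of* $\mathbf R$ if $\{B\in\mathbf R\mid U\rightsquigarrow B\}$ is a clique and contains no child of $U$ in $\mathbb M$. A total order $\prec$ of the vertices is *admissible* if every $U$ is a potential sink of $\{V\mid V\preceq U\}$.

**Proposition 1.** *Let $\prec$ be admissible. Replace each circle of $\mathbb M$ by an arrowhead if it is at the later end of its edge, and by a tail otherwise. The result is a MAG consistent with $\mathbb M$ whose directed edges all follow $\prec$.*

**Remark 1.** Potential sinks are adapted from Dor & Tarsi (1992), who used them to extend partially directed graphs to DAGs. Mokhtarian et al. (2023) use a different kind of elimination order to learn MAGs. Prop. 1 extends the completion of Zhang (2008) and Wang et al. (2023b), in which every edge $\circ\!\!\to$ becomes directed. Here such an edge becomes bi-directed when it points against the order.

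## 4. Application on Set Determination

### 4.1. Revisiting the Algorithm

Let $\mathbf W$ be a set of vertices other than $X,Y$, and put $\mathbf Z=\mathbf W\cup\{Y\}$. A *$\mathbf W$-path* is a collider path of $\mathbb M$ that starts at $X$, is into $X$, and has all its non-endpoints in $\mathbf W$. Let $\bar{\mathbf W}$ be the set of vertices of $\mathrm{PossAn}(Y,\mathbb M)\setminus\mathbf W$ at which a $\mathbf W$-path ends.

**Definition 3** (Wang et al., 2023a). $\mathbf W$ is a *potential adjustment set* if

1. each $V\in\mathbf W$ ends a $\mathbf W$-path and has a p.d. path to $Y$ avoiding $\bar{\mathbf W}$;
2. $\mathbf W\cap\mathrm{PossDe}(X,\mathbb M)=\emptyset$;
3. $\bar{\mathbf W}\cap\mathrm{Anc}(\mathbf Z,\mathbb M)=\emptyset$.

Let $\mathbf S_0$ be the set of second vertices of the minimal p.d. paths from $\bar{\mathbf W}$ to $\mathrm{Anc}(\mathbf Z,\mathbb M)$ that have no non-endpoint in $\bar{\mathbf W}$. For the current value of $\mathbf S$ we always write
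$$\mathbf D=\mathrm{PossDe}(\bar{\mathbf W},\mathbb M[-\mathbf S]).$$

**Algorithm 1** (Alg. 2 of WTZ). Input: $\mathbb M,X,Y,\mathbf W$.

1. Set $\mathbf S=\mathbf S_0$ and $H=\mathbb M$.
2. Set $\mathbf T=\mathbf D\setminus\bar{\mathbf W}$.
3. Repeat Lines 4–8.
4. If $\{C\in\mathbf S\mid V\circ\!\!-\!\!*C\text{ in }\mathbb M\}$ is not a clique for some $V\in\bar{\mathbf W}$, or if $\mathbf D\cap\mathrm{Pa}(\mathbf S,\mathbb M)\neq\emptyset$, return "No".
5. In $H$, orient $V\circ\!\!-\!\!*C$ as $V\leftarrow\!\!*C$ for all $V\in\bar{\mathbf W}$ and $C\in\mathbf S$.
6. If $\mathcal R_{12}$ applies in $H$ to an edge $A\circ\!\!-\!\!*B$, then
7. add $\mathrm{Anc}(B,\mathbb M)\cap\mathbf T$ to $\mathbf S$.
8. Otherwise, return $\mathbf S$ if no path in $\mathbb M[\mathbf D]$ is unbridged relative to $\mathbf S$, and return "No" if one is.

WTZ overwrite $\mathbb M$ where we keep a copy $H$. Line 5 changes no directed edge, no edge of $\mathbb M[-\mathbf S]$ and no set $\mathcal F_K$. So $\mathbf D$, parents, ancestors and the test on Line 8 are the same in both graphs.

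**Remark 2.** Two details of the algorithm need to be settled.

(i) The printed Line 4 also includes the $C\in\mathbf S$ with $V\leftarrow\!\!*C$. This is right for arrowheads added on Line 5, and our Line 4 covers those. If arrowheads already in the input are counted too, Thm. 3 is false (Appendix B). Our version is the clique condition in WTZ's own Prop. 2.

(ii) WTZ do not say which edge to take on Line 6. We take one with $B\notin\bar{\mathbf W}$ whenever there is one.

Our proof of Thm. 2 holds for either version of Line 4 and for any choice on Line 6.

### 4.2. Correctness of the Algorithm

**Theorem 2.** *If Alg. 1 returns a set for a potential adjustment set $\mathbf W$, then $\mathbf W$ is an adjustment set in some MAG consistent with $\mathbb M$.*

**Theorem 3.** *Let $\mathcal M$ be a MAG consistent with $\mathbb M$ that has an adjustment set, and let $\mathbf W=\text{D-SEP}(\mathcal M)$. Then $\mathbf W$ is a potential adjustment set, and Alg. 1 returns a set for it.*

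The proofs identify the question that the algorithm decides.

**Proposition 2.** *For a potential adjustment set $\mathbf W$, Alg. 1 returns a set if and only if $\bar{\mathbf W}\cap\mathrm{Anc}(\mathbf Z,\mathcal M)=\emptyset$ for some $\mathcal M$ consistent with $\mathbb M$.*

For the forward direction, join all vertices of $\mathbf S$ to one another. A chordless cycle through $\mathbf S$ and a circle component of $\mathbb M[\mathbf D]$ then contains an unbridged path, so Line 8 guarantees chordality. This gives an admissible order with $\mathbf D$ last. For the converse, one shortest path supplies all the paths that $\mathcal R_{12}$ requires.

### 4.3. An Algorithm without Rules

Prop. 1 also answers the question in Prop. 2 directly.

**Corollary 1.** *Start with the set $\mathbf R$ of all vertices. While $\mathbf R$ has a potential sink outside $\mathbf Z$, delete it. The final $\mathbf R$ is contained in $\mathrm{Anc}(\mathbf Z,\mathcal M)$ for every consistent $\mathcal M$, with equality for some $\mathcal M$. Hence, for a potential adjustment set, Alg. 1 returns a set exactly when all of $\bar{\mathbf W}$ is deleted.*

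## 5. Conclusion

Soundness of rule-based set determination reduces to a vertex order, and completeness to a shortest path. The block-set theorems are needed for neither. The same order shows that one consistent MAG has the smallest ancestor set of a given target, and that greedy deletion finds this set.

## Appendix A. Detailed Preliminary

Call a collider path *irreducible* if no proper subsequence with the same endpoints is a collider path. Single edges count as irreducible. We use the following published results.

**Equivalence** (Zhao et al., 2005). Two MAGs on the same vertices are Markov equivalent if and only if they have the same irreducible collider paths. Consequently, the PAG shows all unshielded colliders, and:

> **(E)** Every collider path of a MAG consistent with $\mathbb M$ has a subsequence with the same endpoints that is a collider path of $\mathbb M$.

**Balance** (Zhang, 2008, for PAGs; Wang et al., 2023a;b, for $\mathbb M$). If $A*\!\!\to B\circ\!\!-\!\!*C$ in $\mathbb M$, then $A*\!\!\to C$ in $\mathbb M$. WTZ also quote this from the earlier work. It is the only property of $\mathbb M$ that we assume beyond its definition.

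**Maximality** (Richardson & Spirtes, 2002, Thm. 4.2). An ancestral graph is maximal if and only if no two non-adjacent vertices are joined by an *inducing path*, that is, a collider path whose vertices are all ancestors of its endpoints.

**Dirac's lemma** (Dirac, 1961). A chordal graph is complete or has two non-adjacent *simplicial* vertices, that is, vertices whose neighbours form a clique.

**Back-door criterion** (Pearl, 2009). In a DAG, a set is an adjustment set if it contains no descendant of $X$ and blocks every path from $X$ to $Y$ that is into $X$. This carries over to a MAG. Replacing each bi-directed edge by a latent common parent gives a DAG represented by the MAG (Richardson & Spirtes, 2002, Sec. 6), and preserves descendants and blocking.

**Existence of an adjustment set** (Wang et al., 2023a, building on Maathuis & Colombo, 2015). If a MAG $\mathcal M$ with $X\in\mathrm{Anc}(Y,\mathcal M)$ has an adjustment set, then $\text{D-SEP}(\mathcal M)\cap\mathrm{De}(X,\mathcal M)=\emptyset$. This concerns a single MAG, and we use it only to put the hypothesis of Thm. 3 in graphical form.

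## Appendix B. A Counterexample to the Printed Line 4

Let $\mathcal M$ be the MAG with edges
$$V_1\leftarrow C_1\to V_0\leftarrow C_2\to V_2,\qquad C_1\to X\leftarrow C_2,\qquad V_i\leftrightarrow X\ (i=0,1,2),\qquad X\to Y.$$
Let $\mathcal M'$ be the DAG with $V_1\to C_1\to V_0\leftarrow C_2\leftarrow V_2$, with all five of these vertices parents of $X$, and with $X\to Y$.

In both graphs, the irreducible collider paths are the edges, $C_1\to V_0\leftarrow C_2$, and the unshielded colliders at $X$. So the graphs are equivalent. They also have the same marks at $X$, and hence are consistent with the same $\mathbb M$.

Here $\mathbf W=\text{D-SEP}(\mathcal M)=\{C_1,C_2\}$ is an adjustment set in $\mathcal M$. The graph $\mathcal M'$ shows that $\bar{\mathbf W}=\{V_0,V_1,V_2\}$ and that $V_i\rightsquigarrow C_i$ for $i=1,2$. Thus $C_1,C_2\in\mathbf S_0$. These two vertices are non-adjacent and $C_1*\!\!\to V_0\leftarrow\!\!*C_2$ in $\mathbb M$, so the printed Line 4 returns "No".

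## Appendix C. Proof

### C.1. Proof of Theorem 1

The idea here is that of WTZ's Remark 1. Stating it once lets us treat both rules together.

**Lemma 1.** *Let $\mathcal M$ be consistent with a PMG $H$.*

*(a) An uncovered walk with no collider in $H$ has none in $\mathcal M$. So in $\mathcal M$ each of its vertices is an ancestor of an endpoint, and all edges after a forward arrowhead are directed forward.*

*(b) Let $\langle K_1,\dots,K_m\rangle$ be unbridged with witnesses $C,C'$. Then some $K_i$ lies in $\mathrm{Anc}(\{C,C'\},\mathcal M)$. All of them do, unless $H$ has a tail at $K_2$ towards $C$ or at $K_{m-1}$ towards $C'$.*

*Proof.* (a) The PAG shows all unshielded colliders. (b) If one of the two tails is present, its vertex is a parent of a witness in $\mathcal M$. Otherwise $\langle C,K_1,\dots,K_m,C'\rangle$ is an uncovered walk with no collider in $H$, and (a) applies. ∎

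*Proof of Theorem 1.* Suppose $A\to B$ in a consistent $\mathcal M$. By Lemma 1(a), every uncovered p.d. path $\langle A,B,\dots\rangle$ is directed in $\mathcal M$. One such path ends at an ancestor of some $C\in\mathbf S_A$: by assumption for $\mathcal R_{13}$, and by Lemma 1(b) for $\mathcal R_{12}$. Since $C=A$ or $C*\!\!\to A$, the graph $\mathcal M$ is not ancestral, a contradiction. ∎

### C.2. Supporting Results

From now on, marks, paths and ancestors refer to $\mathbb M$ unless another graph is named. Parts (a)–(c) of the next lemma are standard (Zhang, 2008; Maathuis & Colombo, 2015; Wang et al., 2023a). We derive them from balance.

**Lemma 2.**

*(a) If $U,V$ are adjacent and $V\in\mathrm{PossDe}(U)$, then $U\rightsquigarrow V$. Hence a shortest p.d. path in any induced subgraph is minimal.*

*(b) Vertices that are possible descendants of one another induce a chordal graph of circle edges.*

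*(c) On an uncovered p.d. path, all edges after the first non-circle edge are directed. In particular, $\mathrm{PossDe}(X)=\mathrm{De}(X)$.*

*(d) If $L\rightsquigarrow K$ and $L*\!\!\to K\circ\!\!-\!\!*C$, then $L\rightsquigarrow C$ and $L*\!\!\to C$.*

*(e) The witness $C$ at the end $K_1$ of an unbridged path either has $K_2\to C$, or has $K_1\rightsquigarrow C$ and is not adjacent to $K_2$.*

*Proof.* (a) Otherwise take a shortest p.d. path $\langle V_0,\dots,V_k\rangle$ with $V_k*\!\!\to V_0$. Then $k\ge2$. The path is not directed, so there is a first $i$ with $V_i\circ\!\!-\!\!*V_{i+1}$. If $i=0$, balance gives $V_k*\!\!\to V_1$. If $i>0$, balance makes $V_{i-1}$ and $V_{i+1}$ adjacent, and a consistent MAG with $V_i\to V_{i+1}$ has $V_{i-1}\to V_{i+1}$. In both cases, dropping $V_i$ gives a shorter such path.

(b) The edges are circle edges by (a). On a chordless cycle of length at least four, the last vertex in a topological order of a consistent MAG is an unshielded collider, which $\mathbb M$ would show.

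(c) Apply Lemma 1(a) in every consistent MAG. A shortest p.d. path from $X$ is uncovered by (a) and starts with a directed edge.

Part (d) follows from balance and (a), and part (e) from balance. ∎

**Lemma 3.** *Let $\mathbf W$ be a potential adjustment set. Throughout Alg. 1, the following hold.*

*(a) $\bar{\mathbf W}\subseteq\mathbf D\subseteq\mathbf T\cup\bar{\mathbf W}$ and $\mathbf D\cap\mathrm{Anc}(\mathbf Z)=\emptyset$.*

*(b) Let $V\circ\!\!-\!\!\circ B$ with $V\in\bar{\mathbf W}$ and $B\in\mathrm{PossAn}(Y)\setminus(\mathbf W\cup\bar{\mathbf W})$. Then some $F\in\mathbf W\cup\{X\}$ is not adjacent to $B$ and satisfies $V\rightsquigarrow F$. In particular, $F\in\mathbf S_0$.*

*(c) If $\mathcal R_{12}$ applies in $H$ to $A\circ\!\!-\!\!*B$, then $A\in\bar{\mathbf W}$ and both witnesses lie in $\mathbf S\cap\mathrm{PossDe}(B)$. Consequently $\mathbf S\subseteq\mathrm{PossAn}(Y)$.*

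*Proof.* (a) The set $\mathbf S$ only grows, and it misses $\bar{\mathbf W}$ by Def. 3(3) and the definitions of $\mathbf S_0$ and $\mathbf T$. This gives the inclusions. A shortest p.d. path in $\mathbb M[-\mathbf S]$ from $\bar{\mathbf W}$ to $\mathrm{Anc}(\mathbf Z)$ would have its second vertex in $\mathbf S_0\subseteq\mathbf S$, so none exists.

(b) Let $F$ precede $V$ on a $\mathbf W$-path, so that $F\leftarrow\!\!*V$. Lemma 2(a) excludes $F\rightsquigarrow B\rightsquigarrow V$. An edge $F\leftarrow\!\!*B$ would put $B$ in $\bar{\mathbf W}$. So $F$ and $B$ are non-adjacent, and balance excludes $F*\!\!\to V$.

(c) Circle paths and p.d. paths of $H$ are also such in $\mathbb M$. Let $C$ be a witness. By Lemma 2(e), $K_i\rightsquigarrow C$ for some $i$, so $C\in\mathrm{PossDe}(B)\subseteq\mathrm{PossDe}(A)$.

Suppose $C=A$. Then the vertices of the uncovered path $\langle A,B,\dots,K_i\rangle$ are possible descendants of one another, and the path has the chord $AK_i$. A chord spanning the fewest edges closes a chordless cycle of length at least four, contrary to Lemma 2(b).

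Hence $C*\!\!\to A$ in $H$, while $A\rightsquigarrow C$ by Lemma 2(a). So this arrowhead came from Line 5, which gives $A\in\bar{\mathbf W}$ and $C\in\mathbf S$. The last assertion follows by induction from $\mathbf S_0\subseteq\mathrm{PossAn}(\mathbf Z)=\mathrm{PossAn}(Y)$. ∎

### C.3. Proof of Proposition 1

Let $G$ be the resulting graph, and call an arrowhead *new* if it replaced a circle. Every edge of $G$ is into its later end, so directed edges follow $\prec$. If $U$ is a proper ancestor of $V$ in $G$, an arrowhead $U\leftarrow\!\!*V$ cannot be new, and by Lemma 2(a) it cannot be in $\mathbb M$. So $G$ is ancestral.

Both remaining properties follow from one claim, a form of the usual discriminating-path argument (see Ali et al., 2009).

**Claim.** *Let $q=\langle V_0,\dots,V_k\rangle$ be a collider path of $G$ avoiding $B$, with $V_k\circ\!\!-\!\!*B$ in $\mathbb M$ and $V_{k-1}*\!\!\to B$ in $G$. Suppose that each non-endpoint of $q$ that is a parent of $B$ in $G$ is a collider on $q$ in $\mathbb M$. Then for some $j<k$, $\langle V_0,\dots,V_j,B\rangle$ is a collider path of $G$ into $B$.*

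Take the largest $j<k$ such that $j=0$ or $V_j$ is not a parent of $B$ in $G$. Suppose $V_j$ is adjacent to $B$. In $G$ this edge is into $B$: by hypothesis if $j=k-1$, and because $V_j*\!\!\to V_{j+1}\to B$ otherwise. It is also into $V_j$ unless $j=0$, so the claim holds.

Suppose instead that $V_j$ is not adjacent to $B$, so that $j\le k-2$. Take a consistent $\mathcal M$ with $V_k\leftarrow\!\!*B$, and the least $l>j$ with $V_l\leftarrow\!\!*B$ in $\mathcal M$. Then $\langle V_j,\dots,V_l,B\rangle$ is a collider path of $\mathcal M$. Indeed, $V_{j+1},\dots,V_{k-1}$ are colliders on $q$ in $\mathbb M$, and if $l=k$, then $V_{k-1}\to B*\!\!\to V_k$ forces $V_{k-1}*\!\!\to V_k$ in $\mathcal M$. By (E), $V_t\leftarrow\!\!*B$ in $\mathbb M$ for some $j<t\le k$. But this mark is a tail in $G$ if $t<k$, and a circle in $\mathbb M$ if $t=k$. The claim is proved.

*Collider paths.* Suppose that an irreducible collider path $p$ of $G$ has a new arrowhead at a non-endpoint. Let $U$ be the $\prec$-first such vertex. Name its neighbours $B,B'$ on $p$ so that $U\circ\!\!-\!\!*B$, and so that $B'\prec B$ if also $U\circ\!\!-\!\!*B'$. Then $B'*\!\!\to B$ in $G$, by admissibility if both marks are circles and by balance otherwise.

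The parents of $B$ in $G$ precede $B$, and $B\prec U$. By the choice of $U$, the claim therefore applies to the part of $p$ ending in $B',U$. It gives a subsequence of $p$ that skips $U$ and is still a collider path, a contradiction.

Thus $G$ has property (E). So the irreducible collider paths of $G$, like those of any consistent MAG, are exactly those of $\mathbb M$.

*Maximality.* Suppose that non-adjacent vertices $P,P'$ are joined by an inducing path in $G$. Let $\delta(V)$ be the length of a shortest directed path in $G$ from $V$ to $\{P,P'\}$. Choose the inducing path $p$ with the least sum of $\delta$ over its vertices. It is irreducible, and hence a collider path of $\mathbb M$.

Since consistent MAGs are maximal, some $U$ on $p$ is not an ancestor of $\{P,P'\}$ in $\mathbb M$. Let $U\to B$ start a shortest directed path in $G$ from $U$ to $\{P,P'\}$. That path is uncovered, so $U\circ\!\!-\!\!*B$ by Lemma 2(c).

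Split $p$ at $U$ into two halves, each read from its endpoint. If a half contains $B$, cut it at $B$. Otherwise, balance and the claim turn it into a collider path into $B$ that omits $U$. Joining the two results gives an inducing path that has lost $U$ and gained at most $B$. This is impossible because $\delta(B)<\delta(U)$.

So $G$ is a MAG. It is equivalent to the consistent MAGs and retains the non-circle marks of $\mathbb M$. ∎

### C.4. Proof of Theorem 2

Let $\mathbf S$ be the returned set. By Line 4, no edge is directed from $\mathbf D$ to $\mathbf S$. So for $K\in\mathbf D$, the set $\mathcal F_K$ consists of all neighbours of $K$ in $\mathbf S$.

*Step 1: for each $K\in\mathbf D$, the set $\{C\in\mathbf S\mid K\rightsquigarrow C\}$ is a clique.* Take a shortest p.d. path $\langle V_0,\dots,V_n=K\rangle$ in $\mathbb M[\mathbf D]$ from $\bar{\mathbf W}$. Line 4 gives the assertion for $V_0$, so it suffices to show that $K\rightsquigarrow C\in\mathbf S$ implies $V_0\rightsquigarrow C$.

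Otherwise, for some $i\geq1$ we have $V_i\rightsquigarrow C$ but not $V_{i-1}\rightsquigarrow C$. By Lemma 2(a), $C$ is not adjacent to $V_{i-1}$. By Lemma 2(d) and (c), $\langle V_0,\dots,V_i\rangle$ is a circle path. Lemma 3(a) and (c) give $V_1\notin\mathbf W$ and $V_1\in\mathrm{PossAn}(Y)$. So Lemma 3(b) gives $F\in\mathbf S$ adjacent to $V_0$ but not to $V_1$. The circle path is then unbridged with witnesses $F,C$, contrary to Line 8.

*Step 2: there is an admissible order with $\mathbf D$ last.* We build the order from the back, by repeatedly removing a potential sink from the set $\mathbf R$ of unplaced vertices.

While $\mathbf R$ meets $\mathbf D$, let $\mathbf Q$ be a terminal strongly connected component of $\rightsquigarrow$ on $\mathbf R\cap\mathbf D$. If $K\in\mathbf Q$ and $K\rightsquigarrow B\in\mathbf R$, then $B\in\mathbf Q\cup\mathbf S$. Take the skeleton of $\mathbb M[\mathbf Q\cup\mathbf S]$ and make $\mathbf S$ a clique.

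This graph is chordal. A chordless cycle of length at least four cannot lie in $\mathbf Q$, by Lemma 2(b). So it would meet $\mathbf S$ in one vertex or in two consecutive vertices. The rest of the cycle would then be an unbridged path, contrary to Line 8.

Since $\mathbf S$ is a clique of this graph, Dirac's lemma gives a simplicial vertex $K\in\mathbf Q$. It has no child in $\mathbf Q\cup\mathbf S$. Any two vertices of $\{B\in\mathbf R\mid K\rightsquigarrow B\}$ are adjacent in $\mathbb M$: by Step 1 if both lie in $\mathbf S$, and because $K$ is simplicial otherwise. So $K$ is a potential sink.

Once $\mathbf D$ is exhausted, continue in the same way, with $\mathbf R$ in place of $\mathbf R\cap\mathbf D$ and $\emptyset$ in place of $\mathbf S$.

Let $G$ be the MAG given by Prop. 1. Since $\mathbf D$ comes last and misses $\mathbf Z$,
$$\mathbf D\cap\mathrm{Anc}(\mathbf Z,G)=\emptyset.\tag{1}$$
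As $\bar{\mathbf W}\subseteq\mathbf D$, this proves the forward direction of Prop. 2.

*Step 3: $\mathbf W$ satisfies the back-door criterion in $G$.* A new arrowhead at a vertex outside $\mathbf D$ lies on an edge within its component $\mathbf Q$. This is a circle edge, so it becomes directed. Hence the bi-directed edges of $G[-\mathbf D]$ are bi-directed in $\mathbb M$.

By Def. 3(2), $\mathbf W$ contains no descendant of $X$. Suppose that a path of $G$ from $X$ to $Y$ is into $X$ and is open given $\mathbf W$. Its vertices lie in $\mathrm{Anc}(\mathbf Z\cup\{X\},G)=\mathrm{Anc}(\mathbf Z,G)$, and so outside $\mathbf D$. Let $V$ be its first vertex after $X$ that is not in $\mathbf W$. The vertices in between are colliders, so the path begins
$$X=F_0\leftrightarrow\cdots\leftrightarrow F_t\leftarrow\!\!*V,\qquad t\ge0.$$
This is a $\mathbf W$-path unless $F_t\circ\!\!-\!\!\circ V$ in $\mathbb M$. In that case $t\ge1$, and balance and Lemma 2(a) give $F_{t-1}\leftrightarrow V$, so omitting $F_t$ gives a $\mathbf W$-path. Since $V\in\mathrm{PossAn}(Y)$, we get $V\in\bar{\mathbf W}\subseteq\mathbf D$, contrary to (1). ∎

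### C.5. Proof of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Only the converse remains. Let $\mathcal M$ be consistent with $\mathbb M$, and suppose that $\mathbf U=\mathrm{Anc}(\mathbf Z,\mathcal M)$ misses $\bar{\mathbf W}$. Note that $X\in\mathbf U\subseteq\mathrm{PossAn}(Y)$. The observation (∗) and the invariant $\mathbf S\subseteq\mathbf U$ below correspond to Lemmas 3 and 4 of WTZ, and we prove both afresh.

> **(∗)** If $\langle V,B,\dots,K\rangle$ is an uncovered p.d. path with $V\in\bar{\mathbf W}$, $B\notin\bar{\mathbf W}$ and $K\in\mathbf U$ (possibly $B=K$), then $B\in\mathbf W$ or $V*\!\!\to B\to\cdots\to K$. In both cases $B\in\mathbf U$.

Otherwise $V\circ\!\!-\!\!\circ B$ by Lemma 2(c). With $F$ from Lemma 3(b), the walk $\langle F,V,B,\dots,K\rangle$ is uncovered, has no collider, and has both ends in $\mathbf U$. Lemma 1(a) gives $V\in\mathbf U$, a contradiction.

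We show that every round starts with
$$\mathbf S\subseteq\mathbf U\quad\text{and}\quad\mathbf D\cap\mathrm{Anc}(\mathbf S)=\emptyset.\tag{2}$$
By (∗), $\mathbf S_0\subseteq\mathrm{Anc}(\mathbf Z)$, so (2) holds initially by Lemma 3(a).

Consider a round in which (2) holds. By Lemma 1(a), no $V\in\bar{\mathbf W}$ has $V\rightsquigarrow C$ for two non-adjacent vertices $C\in\mathbf U$. So Line 4 does not return "No".

*Step 1: if a path $\langle K_1,\dots,K_m\rangle$ in $\mathbb M[\mathbf D]$ is unbridged relative to $\mathbf S$, then $\mathcal R_{12}$ applies with $B\notin\bar{\mathbf W}$.* Let $C,C'$ be the witnesses. By (2), no $K_i$ is a parent of either. So Lemma 1(b) puts every $K_i$ in $\mathbf U$. By Lemma 2(e), $K_1\rightsquigarrow C$, $K_m\rightsquigarrow C'$, and $C$ is not adjacent to $K_2$.

Take a shortest p.d. path $\langle V,\dots,L,K_j\rangle$ in $\mathbb M[\mathbf D]$ from $\bar{\mathbf W}$ to $\{K_1,\dots,K_m\}$. Its second vertex $B$ is not in $\bar{\mathbf W}$, and by Lemma 3(a) it is not in $\mathbf W$. By (∗), every edge of the path has a forward arrowhead. Applying Lemma 2(d) along the circle path gives $L\rightsquigarrow K_i$ and $L*\!\!\to K_i$ for every $i$. So each
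$$p_i=\langle V,\dots,L,K_i\rangle$$
is also a shortest path, and is therefore minimal.

By (2), $K\rightsquigarrow C$ means $K\circ\!\!-\!\!*C$ whenever $K\in\mathbf D$. Applying Lemma 2(d) backwards along $p_1$ thus gives $V\circ\!\!-\!\!*C$. In the same way, $p_m$ gives $V\circ\!\!-\!\!*C'$. After Line 5, both witnesses lie in $\mathbf S_V$.

If $L=V$, then $V\rightsquigarrow C$ and $V\rightsquigarrow K_2$ with $C,K_2\in\mathbf U$ non-adjacent, which was excluded above. So all $p_i$ begin with $V,B$, where $B\ne K_i$, and no $K_i$ is adjacent to $V$. Hence the circle path is unbridged relative to $\mathbf S_V$. Also $V\circ\!\!-\!\!*B$, because $B\in\mathbf U$ and $V\notin\mathbf U$. Since $H[\mathbf D]=\mathbb M[\mathbf D]$, the rule applies to this edge in $H$.

*Step 2: if $\mathcal R_{12}$ applies at all, then it applies with $B\notin\bar{\mathbf W}$.* Let $\langle K_1,\dots,K_m\rangle$ be the unbridged path of an application at $A$. By Lemma 3(c), $A\in\bar{\mathbf W}$ and the witnesses lie in $\mathbf S$.

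We claim that each $K_i\in\mathbf U$ lies in $\mathbf D$. On the rule's p.d. path in $H$ from $A$ to $K_i$, let $B'$ follow the last vertex of $\bar{\mathbf W}$. Lines 4 and 5 ensure that $B'\notin\mathbf S$, so $B'\in\mathbf D$ and $B'\notin\mathbf W$. The rest of the path is directed by (∗), and it avoids $\mathbf S$ by (2). This proves the claim.

A $K_i$ that is a parent of a witness would lie in $\mathbf U$, hence in $\mathbf D$, contrary to (2). So Lemma 1(b) puts every $K_i$ in $\mathbf U$, hence in $\mathbf D$, and Step 1 applies.

*Step 3: Line 7 preserves (2) and enlarges $\mathbf S$.* By Step 2, the chosen edge has $B\notin\bar{\mathbf W}$, and its $K_i$ lie in $\mathbf U$. So $B\in\mathbf U$ by (∗). Thus $\mathrm{Anc}(B)\subseteq\mathbf U$ misses $\bar{\mathbf W}$, and Line 7 moves its vertices in $\mathbf T$ into $\mathbf S$. Since $\mathbf D\subseteq\mathbf T\cup\bar{\mathbf W}$ and $\mathbf D$ only shrinks, (2) is preserved. Moreover, the circle of $A\circ\!\!-\!\!*B$ survived Line 5, so $B$ was in $\mathbf D\setminus\bar{\mathbf W}\subseteq\mathbf T$ and is new to $\mathbf S$.

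The algorithm therefore reaches Line 8. By Step 1 there is then no unbridged path, and $\mathbf S$ is returned. ∎

*Proof of Theorem 3.* Put $\mathbf U=\mathrm{Anc}(Y,\mathcal M)=\mathrm{Anc}(\mathbf Z,\mathcal M)$. A vertex of $\mathbf U$ that ends a $\mathbf W$-path belongs to $\text{D-SEP}(\mathcal M)=\mathbf W$. So $\bar{\mathbf W}\cap\mathbf U=\emptyset$. This gives Def. 3(3). It also shows that the directed paths of $\mathcal M$ from $\mathbf W$ to $Y$ avoid $\bar{\mathbf W}$, as Def. 3(1) requires.

Since $\mathcal M$ has an adjustment set, $\mathbf W\cap\mathrm{De}(X,\mathcal M)=\emptyset$, and Def. 3(2) follows from Lemma 2(c).

Finally, each $V\in\mathbf W$ is joined to $X$ by a collider path of $\mathcal M$ within $\mathbf W\cup\{X\}$. By (E), a subsequence is a collider path of $\mathbb M$. It is into $X$, because $X$ has no circle and no child in $\mathbf W$. So it is a $\mathbf W$-path.

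Hence $\mathbf W$ is a potential adjustment set, and Alg. 1 returns a set by Prop. 2. ∎

### C.6. Proof of Corollary 1

Let $\mathcal M$ be consistent with $\mathbb M$. By Lemma 1(a), a vertex with no $\mathcal M$-child in a set containing it is a potential sink of that set. If the final $\mathbf R$ had vertices outside $\mathrm{Anc}(\mathbf Z,\mathcal M)$, the last of them in a topological order of $\mathcal M$ could therefore still be deleted. So $\mathbf R\subseteq\mathrm{Anc}(\mathbf Z,\mathcal M)$.

Now list $\mathbf R$ in a topological order of $\mathcal M$, followed by the deleted vertices in reverse order of deletion. This order is admissible. Prop. 1 gives a consistent MAG in which all ancestors of $\mathbf Z$ lie in $\mathbf R$. The last assertion follows from Prop. 2. ∎
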